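\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{array,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\mic}{\mathrm{mic}}
\newcommand{\cls}{\mathrm{cls}}
\newcommand{\exm}{\mathrm{ex}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Cov}{\widehat{\mathrm{Cov}}}

\title{Skew-Invariance and Non-Collapse:\\
Short Proofs by Balanced Data Sets and Perfect Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of a performance measure can depend on the class proportions of the test set and on the way its cells are averaged. Prati and Johari recently analysed both effects for calibration and ranking. Their central result is that a calibration measure is skew-invariant exactly when it is a function of the within-class score distributions, and that a Brier-type measure $g(\{\pi_j,\alpha_j,\beta_j\}_j)$ is skew-invariant exactly when it is a function of the class-conditional errors $(\alpha_j,\beta_j)$. They prove the first part by determining the classes of an equivalence relation, and the second by a separate sweep over prevalences. We read both parts off one identity: an invariant measure equals its value on a balanced data set. The identity holds for real weights and for integer replication, and it names the function in the second part, $g(\{\tfrac12,\alpha_j,\beta_j\}_j)$. For their nDCG non-collapse theorem, one evaluation at a perfect ranking replaces two arguments by contradiction and proves the impossibility for actual rankings. Short proofs of the other theorems announced in their abstract are included.
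\end{abstract}

\noindent\textbf{Keywords:} classifier evaluation, skew-invariance, class balancing, Brier score, nDCG, AUC, multilabel learning

% ============================================================
\section{Introduction}
\label{sec:intro}

A reported performance figure reflects more than the classifier that earned it. It may change when positive examples become more frequent, although the classifier treats positives and negatives as before. In multilabel problems it may also change according to whether one averages over cells, labels or examples. Measures immune to the first effect are called \emph{skew-invariant}, and measures immune to the second are said to \emph{collapse}.

\citet{pj2026} study both properties in a matrix framework for discrimination, calibration and ranking. They do not label one result as the main theorem. We take it to be their characterisation of skew-invariant calibration measures (their Section~5.7, proved in their Appendix~D). It is the one equivalence stated in their abstract, they single it out as what their calibration theory adds to the known decompositions of the Brier score, and their synthesis is organised around skew-invariance. On the ranking side, the announced theorem with the longest proof is the non-collapse of nDCG (their Section~6.3 and Appendix~E).

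This paper simplifies both proofs by evaluating the measure on one well-chosen input.

\begin{itemize}
\item For skew-invariance the input is a \emph{balanced data set}. Equation~\eqref{eq:key} gives both parts of the characterisation, for every deviation operator and for both real and integer rescaling (Theorem~\ref{thm:skew}).

\item For non-collapse the input is a \emph{perfect ranking}, where the micro and exemplar averages equal $1$ and the class average is smaller (Theorem~\ref{thm:ndcg}). The original argument shows that the class average differs from the other two as a linear form in freely chosen cells. Ours shows that it differs from them at a tie-free ranking, for every label matrix to which the claim applies.
\end{itemize}

We also prove the other three theorems announced in that abstract: the Brier collapse (Lemma~\ref{lem:avg}(a)), the Murphy decomposition (Theorem~\ref{thm:murphy}) and the row--column duality (Theorem~\ref{thm:duality}). These rest on classical identities, and for them we claim no advance on the literature. No proof below relies on a cited result.

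Section~\ref{sec:background} fixes the notation and Section~\ref{sec:related} credits the ideas we use. Sections~\ref{sec:calibration} and~\ref{sec:ranking} contain the proofs for calibration and for ranking. Section~\ref{sec:synthesis} compares them with the original ones, and Section~\ref{sec:conclusion} states their scope.

% ============================================================
\section{Background: Cell Matrices and Per-Class Summaries}
\label{sec:background}

The setting is that of \citet{pj2026}, recalled here in full so that their paper need not be at hand.

\subsection{Cell Matrices and Their Three Averages}

A data set with $n$ examples and $m$ labels consists of a label matrix $\bm Y\in\{0,1\}^{n\times m}$ and a score matrix $\hat{\bm Y}\in[0,1]^{n\times m}$. Cell $(i,j)$ is \emph{relevant} if $Y_{ij}=1$. Class $j$ has $n_j^+=\sum_iY_{ij}$ positives and $n_j^-=n-n_j^+$ negatives, and example $i$ has $k_i=\sum_jY_{ij}$ relevant labels.

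\begin{definition}[Micro, class and exemplar averages]
\label{def:avg}
Let $\bm C\in\mathbb R^{n\times m}$ have row sums $S_i$ and column sums $T_j$. Given row denominators $b_i$ with sum $B$, and column denominators $N_j$, put
\[
\mic=\frac1B\sum_{i,j}C_{ij},\qquad
\cls=\frac1m\sum_j\frac{T_j}{N_j},\qquad
\exm=\frac1n\sum_i\frac{S_i}{b_i}.
\]
Each average is used only when the denominators in its formula are positive. The \emph{raw} averages are those with $b_i=m$ and $N_j=n$.
\end{definition}

The micro, macro and exemplar Brier scores are the raw averages of $C_{ij}=(Y_{ij}-\hat Y_{ij})^2$, and the per-class Brier score is $\mathrm{BS}_j=T_j/n$.

\begin{lemma}[Differences between the averages]
\label{lem:avg}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] The three raw averages of any matrix coincide. In particular, so do the three Brier scores.
\item[\textup{(b)}] With $r_i=S_i/b_i$ and $\Cov$ the covariance under the uniform law on examples,
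\begin{align}
\mic-\exm&=\frac nB\,\Cov(b,r),\label{eq:me}\\
\mic-\cls&=\sum_jT_j\Bigl(\frac1B-\frac1{mN_j}\Bigr),\label{eq:mc}\\
\cls-\exm&=\sum_{i,j}C_{ij}\Bigl(\frac1{mN_j}-\frac1{nb_i}\Bigr).\label{eq:ce}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The three averages give $C_{ij}$ the coefficients $1/B$, $1/(mN_j)$ and $1/(nb_i)$. Subtraction yields \eqref{eq:mc} and \eqref{eq:ce}, and in the raw case every coefficient is $1/(nm)$. Finally, $\Cov(b,r)=\frac1n\sum_iS_i-\frac Bn\,\exm=\frac Bn(\mic-\exm)$.
\end{proof}

\subsection{Per-Class Summaries and Skew Transformations}

Suppose that every class has positives and negatives. Let $F_j^+$ and $F_j^-$ be the empirical distributions of the scores $\hat Y_{ij}$ in these two groups. Each has finitely many atoms, all of rational mass. The \emph{summary} of the data is
\[
(\bm n,\bm F),\qquad \bm n=(n_j^+,n_j^-)_{j=1}^m,\qquad \bm F=(F_j^+,F_j^-)_{j=1}^m .
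\]
Prati and Johari define skew transformations on summaries. The counts of one class may change while the other classes stay fixed, so the totals $n_j^++n_j^-$ are allowed to differ between classes. They use two models.
\begin{itemize}
\item In the \emph{weighted model}, counts and rescaling factors are arbitrary positive reals.
\item In the \emph{replication model}, counts and factors are positive integers, and each $n_j^\pm F_j^\pm$ has integer masses, so that it is a multiset of scores.
\end{itemize}

\begin{definition}[Skew-invariance]
\label{def:skew}
In either model, a \emph{calibration measure} is a function $M$ on summaries. It is \emph{skew-invariant} if
\[
M(\bm c\bm n,\bm F)=M(\bm n,\bm F)
\]
for every summary and every vector $\bm c$ of $2m$ rescaling factors, the product being taken coordinatewise.
\end{definition}

The original definition rescales one class at a time. It is equivalent to Definition~\ref{def:skew}, since the $m$ classes can be rescaled in turn.

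\begin{definition}[Brier-type measures]
\label{def:brier}
Fix a deviation function $\phi$; the Brier case is $\phi(t)=t^2$, and no property of $\phi$ will be used. The \emph{prevalence} and the \emph{class-conditional errors} of class $j$ are
\[
\pi_j=\frac{n_j^+}{n_j^++n_j^-},\qquad
\alpha_j=\mathbb E_{s\sim F_j^+}\,\phi(1-s),\qquad
\beta_j=\mathbb E_{s\sim F_j^-}\,\phi(-s).
\]
A measure is of \emph{Brier type} if $M=g(\{\pi_j,\alpha_j,\beta_j\}_j)$ for some function $g$ on the values that these arguments attain.
\end{definition}

For $\phi(t)=t^2$, splitting column $j$ by label gives $\mathrm{BS}_j=\pi_j\alpha_j+(1-\pi_j)\beta_j$. The per-class and macro Brier scores are therefore of Brier type, and by Lemma~\ref{lem:avg}(a) so is the micro score.

\begin{example}[Running example]
\label{ex:running}
We illustrate the proofs on three examples and two labels:
\[
\bm Y=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad
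\hat{\bm Y}=\begin{pmatrix}.8&.6\\.4&.5\\.2&.1\end{pmatrix}.
\]
Here $F_1^+$ is uniform on $\{.8,.4\}$ and $F_1^-$ is concentrated at $.2$. With squared error, $(\pi_1,\alpha_1,\beta_1)=(2/3,\,1/5,\,1/25)$ and $\mathrm{BS}_1=11/75$.
\end{example}

% ============================================================
\section{Related Work}
\label{sec:related}

Our arguments draw on three lines of work: invariance under class imbalance, decompositions of the Brier score, and ranking evaluation.

\subsection{Invariance and Class Imbalance}

Invariant statistics are the functions of a maximal invariant \citep[Section~6.2]{lehmann2005}. The proof of \citet{pj2026}, the only one of their characterisation that we know, follows this pattern: it determines which pairs of data sets are linked by skew transformations, passing through a common multiple of their counts. We keep their common multiple. We use it to reach one normal form, a standard alternative in invariance arguments, and we choose that form so that it settles the Brier-type statement too.

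Evaluation at a reference class distribution is an established idea. \citet{flach2003} treats the skew ratio as a parameter of a measure, and \citet{siblini2020} make precision-based measures prior-invariant by fixing a reference prior. Closest to our proof is the \emph{prevalence calibration} of \citet{opitz2024}, who rescales a confusion matrix to equal class sizes and notes that this makes every measure prevalence-invariant. These authors fix the prior in order to construct invariant measures; we do so in order to classify them. The hard-prediction analogue of the characterisation, in terms of recall and specificity, is due to Prati. We know it only through its restatement, without proof, in \citet[Section~2.4]{pj2026}.

\subsection{Decompositions of the Brier Score}

The pair $(\alpha_j,\beta_j)$ is the stratified Brier score of \citet{wallace2012}. The partition into uncertainty, resolution and reliability is due to \citet{murphy1973}, and \citet{brocker2009} treats general proper scores. \citet{siegert2017} gives a very short derivation in which reliability and resolution are differences of scores. Our proof of Theorem~\ref{thm:murphy} is a variant of that approach.

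\subsection{Ranking Evaluation}

Normalised discounted gain goes back to \citet{jarvelin2002}. What we call a perfect ranking is a tie-free instance of the \emph{label-wise effective} predictor of \citet{wu2017}, who compare multilabel measures by asking which of them such a predictor optimises. \citet[Sections~6.4 and~8.3]{pj2026} themselves observe that an oracle cannot attain the per-class nDCG ideal for all labels together. They use this to interpret their experiments; we use it to replace the impossibility arguments in their proof. The rank formula for AUC is that of \citet{mann1947}. For the properness and consistency of ranking measures, which we do not treat, see also \citet{ravikumar2011} on nDCG and \citet{byrne2015} on AUC.

% ============================================================
\section{The Calibration Framework: Balanced Data Sets}
\label{sec:calibration}

\subsection{Skew-Invariance from One Identity}

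The following is the characterisation of Prati and Johari, with an explicit formula added in part~(b).

\begin{theorem}[Skew-invariant calibration measures]
\label{thm:skew}
In both the weighted and the replication model:
\begin{enumerate}
\item[\textup{(a)}] the skew-invariant calibration measures are exactly the functions of $\bm F$;
\item[\textup{(b)}] for every $\phi$, a Brier-type measure $M=g(\{\pi_j,\alpha_j,\beta_j\}_j)$ is skew-invariant exactly when it is a function of $\{\alpha_j,\beta_j\}_j$, and then $M=g(\{\tfrac12,\alpha_j,\beta_j\}_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescaling does not change $\bm F$, hence does not change $\alpha_j$ or $\beta_j$. Functions of these quantities are therefore invariant.

Conversely, let $M$ be invariant and let $(\bm n,\bm F)$ be a summary. Let $d$ be the least common denominator of all the masses in $\bm F$, and put $\bm d=(d,\dots,d)$. Each $dF_j^\pm$ has integer masses, so $(\bm d,\bm F)$ is a summary in both models. Rescaling $(\bm n,\bm F)$ by $\bm d$, and $(\bm d,\bm F)$ by $\bm n$, gives
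\begin{equation}
M(\bm n,\bm F)=M(\bm d\bm n,\bm F)=M(\bm d,\bm F).
\label{eq:key}
\end{equation}
The right-hand side depends only on $\bm F$, which proves (a). Every prevalence in $(\bm d,\bm F)$ is $\tfrac12$, so for a Brier-type measure the right-hand side is $g(\{\tfrac12,\alpha_j,\beta_j\}_j)$, which proves (b).
\end{proof}

\begin{remark}[Why the reference is balanced]
\label{rem:why}
Any choice of reference counts for each $\bm F$ would prove (a). Part (b) asks for more, because different distributions can have the same errors $(\alpha_j,\beta_j)$ and no skew transformation links them. It is enough that their references have the \emph{same prevalences}, and equal counts ensure this. This is why no second argument is needed. The reference is also an ordinary data set: take $d$ rows of ones and $d$ rows of zeros as labels, and fill the two halves of score column $j$ with the multisets $dF_j^+$ and $dF_j^-$. Hence $g$ is evaluated only at attained values.
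\end{remark}

\begin{remark}[The weighted model alone]
\label{rem:weighted}
With real weights there are no denominators to clear. One may take $d=1$, and \eqref{eq:key} becomes $M(\bm n,\bm F)=M(\bm1,\bm F)$, which is Definition~\ref{def:skew} with the factors $1/n_j^\pm$. In this form the proof also applies to distributions that are not empirical.
\end{remark}

\begin{example}[Running example: the balanced data set]
In Example~\ref{ex:running} we have $d=2$, and balancing doubles the single negative of each class. The Brier score of the first class moves from $11/75$ to $(\alpha_1+\beta_1)/2=9/75$, so this measure is not skew-invariant.
\end{example}

\subsection{Murphy Decomposition Along Either Axis}

Let $(y_l,p_l)_{l=1}^L$ be the labels and scores in one column, or in one row. Write $\bar y$ for the mean label and $h_l$ for the mean label on the level set $\{l':p_{l'}=p_l\}$.

\begin{theorem}[Column- and row-level Murphy decomposition]
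\label{thm:murphy}
\[
\underbrace{\frac1L\sum_l(y_l-p_l)^2}_{\mathrm{BS}}
=\underbrace{\bar y(1-\bar y)}_{\mathrm{UNC}}
-\underbrace{\frac1L\sum_l(h_l-\bar y)^2}_{\mathrm{RES}}
+\underbrace{\frac1L\sum_l(h_l-p_l)^2}_{\mathrm{REL}}.
\]
\end{theorem}

\begin{proof}
For fixed $p$, the function $y\mapsto(y-p)^2-(y-\bar y)^2$ is affine. Its sum over the level set of $p$ is therefore unchanged when each $y_l$ is replaced by the mean $h_l$. Adding over the level sets gives $\mathrm{BS}-\frac1L\sum_l(y_l-\bar y)^2=\mathrm{REL}-\mathrm{RES}$. For binary labels the variance on the left is $\bar y(1-\bar y)$.
\end{proof}

% ============================================================
\section{The Ranking Framework: Perfect Rankings}
\label{sec:ranking}

\subsection{The DCG Cell Matrix}

\begin{definition}[DCG and nDCG]
\label{def:dcg}
Let $w:\{1,2,\dots\}\to[0,\infty)$ be non-increasing with $w(1)>0$. The row rank and the DCG cells are
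\[
\rank_i(j)=1+|\{j':\hat Y_{ij'}>\hat Y_{ij}\}|,\qquad
D_{ij}=Y_{ij}\,w(\rank_i(j)).
\]
The three raw DCG scores are the raw averages of $\bm D$. The micro, class-mean and exemplar-mean nDCG are the averages $\mic$, $\cls$ and $\exm$ of $\bm C=\bm D$ with the ideal denominators
\[
b_i=\mathrm{IDCG}_i=w(1)+\dots+w(k_i),\qquad N_j=n_j^+w(1).
\]
The individual ratios are $\mathrm{nDCG}_i=S_i/b_i$ and $\mathrm{nDCG}_j^{\mathrm{class}}=T_j/N_j$.
\end{definition}

\begin{definition}[Perfect ranking]
A score matrix is a \emph{perfect ranking} for $\bm Y$ if, in each row, its entries are distinct and all relevant labels score above all irrelevant ones.
\end{definition}

Every label matrix has a perfect ranking.

\subsection{Non-Collapse from One Evaluation}

Parts (a)--(d) below, the last sentence of (e) and Example~\ref{ex:three} together contain the collapse theorem of Prati and Johari. The statement about perfect rankings is the addition.

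\begin{theorem}[Collapse of DCG and non-collapse of nDCG]
\label{thm:ndcg}
In each part, let the averages involved be defined.
\begin{enumerate}
\item[\textup{(a)}] The three raw DCG scores coincide.
\item[\textup{(b)}] $\mic=\exm$ exactly when $\Cov(\mathrm{IDCG}_i,\mathrm{nDCG}_i)=0$, for instance when all $k_i$ are equal.
\item[\textup{(c)}] $\mic=\cls$ exactly when the sum in \eqref{eq:mc} vanishes. It vanishes for all real $T_j$ exactly when $mN_j=B$ for every $j$.
\item[\textup{(d)}] $\cls=\exm$ exactly when the sum in \eqref{eq:ce} vanishes. It vanishes for all real matrices supported on the relevant cells exactly when $mN_j=nb_i$ at every relevant cell.
\item[\textup{(e)}] Suppose that some example has $k_i\ge2$ and $w(k_i)<w(1)$; the latter is automatic if $w(2)<w(1)$. Then every perfect ranking has
\[
\mic=1,\qquad \exm=1,\qquad \cls<1 .
\]
Consequently, the coefficient conditions in \textup{(c)} and \textup{(d)} both fail.
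\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a)--(d) are read off Lemma~\ref{lem:avg}. Equal $k_i$ make $b_i$ constant, and a linear form vanishes identically exactly when its coefficients do.

For (e), a perfect ranking puts the values $w(1),\dots,w(k_i)$ in the relevant cells of row $i$. Thus $S_i=b_i$ for every $i$, so $\mic=1$ and $\exm=1$. Every relevant cell is at most $w(1)$ and one is smaller. Thus $T_j\le N_j$ for every $j$, strictly for some $j$, and $\cls<1$. The linear forms \eqref{eq:mc} and \eqref{eq:ce}, whose coefficients depend only on $\bm Y$ and $w$, therefore each take a non-zero value.
\end{proof}

Examples without relevant labels do not affect the comparison of $\mic$ with $\cls$, since they have $S_i=b_i=0$.

\begin{example}[Running example: three different averages]
\label{ex:three}
Take $w(1)=1$ and $w(2)=t\in(0,1)$; the logarithmic discount has $t=1/\log_23$. In Example~\ref{ex:running} the rows of $\bm D$ are $(1,t)$, $(t,0)$ and $(0,t)$, with $b=(1+t,1,1)$ and $N=(2,2)$. Hence
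\[
\cls=\frac{1+3t}4\;<\;\exm=\frac{1+2t}3\;<\;\mic=\frac{1+3t}{3+t},
\]
the two gaps being $(1-t)/12$ and $2t(1-t)/(9+3t)$. No two of the normalised averages agree in general.
\end{example}

\subsection{Row--Column Duality}

When $n_j^->0$, let $f(i,j)$ be the fraction of the negatives of class $j$ that score below example $i$, a tie counting one half. When also $n_j^+>0$, put $\mathrm{AUC}_j=\frac1{n_j^+}\sum_iY_{ij}f(i,j)$. The column rank is $R_{ij}=1+|\{i':\hat Y_{i'j}>\hat Y_{ij}\}|$. Expectations below refer to a uniformly chosen example $i$.

\begin{theorem}[Row--column duality]
\label{thm:duality}
Whenever the measures are defined,
\[
\mathrm{nDCG}_j^{\mathrm{class}}=\frac{\mathbb E[w(\rank_i(j))\mid Y_{ij}=1]}{w(1)},\qquad
\mathrm{AUC}_j=\mathbb E[f(i,j)\mid Y_{ij}=1].
\]
The fraction $f(i,j)$ is not determined by $R_{ij}$, but if the scores in column $j$ are distinct, then
\[
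\mathrm{AUC}_j=1-\frac{\mathbb E[R_{ij}\mid Y_{ij}=1]-(n_j^++1)/2}{n_j^-}.
\]
\end{theorem}

\begin{proof}
The first two formulas restate the definitions. With distinct scores, if $i$ is the $u$-th highest positive, then $R_{ij}-u$ negatives lie above it, so $f(i,j)=1-(R_{ij}-u)/n_j^-$. Averaging over $u=1,\dots,n_j^+$ gives the last formula. For the columns whose labels, in descending order of score, are $(1,1,0)$ and $(0,1,1)$, the positive of rank $2$ has $f=1$ and $f=0$ respectively.
\end{proof}

% ============================================================
\section{Cross-Framework Synthesis}
\label{sec:synthesis}

\subsection{Comparison of the Proofs}

Table~\ref{tab:compare} lists the steps that have been removed. In each theorem, two separate arguments become two readings of one evaluation.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.45\linewidth}>{\raggedright\arraybackslash}p{0.27\linewidth}@{}}
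\toprule
\textbf{Claim} & \textbf{Prati and Johari} & \textbf{This paper}\\
\midrule
Theorem~\ref{thm:skew}(a) & Identify the classes of the relation generated by skew transformations, then factor $M$ through them & Equation~\eqref{eq:key}\\[3pt]
Theorem~\ref{thm:skew}(b) & Show that each rescaled prevalence sweeps $(0,1)$, then that $g$ is constant in it on attained values & The same equation\\[3pt]
Impossibility in Theorem~\ref{thm:ndcg}(c) & Sum the coefficient equations over classes and contradict a bound on the total ideal gain & Value at a perfect ranking\\[3pt]
Impossibility in Theorem~\ref{thm:ndcg}(d) & Invert the coefficient equations, double count over relevant cells and contradict a row-wise bound & The same evaluation\\
\bottomrule
\end{tabular}
\caption{The original arguments and their replacements.}
\label{tab:compare}
\end{table}

\subsection{The Common Skew-Invariant Template}

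The proof of Theorem~\ref{thm:skew}(a) never uses that the atoms of $F_j^\pm$ are numbers. Let $F_j^\pm$ instead record the pair (score, row rank) of each cell, so that rescaling preserves the ranks as well. Draw $(s^+,\rho^+)$ from $F_j^+$ and, independently, $(s^-,\rho^-)$ from $F_j^-$. At a threshold $\theta$,
\begin{align*}
\mathrm{rec}_j&=P(s^+>\theta), & \mathrm{spec}_j&=P(s^-\le\theta),\\
\alpha_j&=\mathbb E\,\phi(1-s^+), & \beta_j&=\mathbb E\,\phi(-s^-),\\
\mathrm{nDCG}_j^{\mathrm{class}}&=\mathbb E\,w(\rho^+)/w(1), & \mathrm{AUC}_j&=P(s^+>s^-)+\tfrac12P(s^+=s^-).
\end{align*}
All six are functions of $\bm F$, hence skew-invariant. This is the template of \citet[Section~7.2]{pj2026}. For hard predictions and one class, the substitution of Remark~\ref{rem:weighted} shows that an invariant measure satisfies
\[
M(tp,fp,fn,tn)=M(\mathrm{rec},\,1-\mathrm{spec},\,1-\mathrm{rec},\,\mathrm{spec}),
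\]
which recovers Prati's characterisation for discrimination measures.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}

A skew-invariant measure can be computed after balancing every class, and both parts of the Prati--Johari characterisation follow from this fact. Likewise, both impossibility claims in their nDCG theorem follow from the values of the three averages at a perfect ranking. The original proofs are already elementary, so the gain consists of fewer steps and two sharper conclusions: an explicit formula for every invariant Brier-type measure, and non-collapse at an actual ranking for every label matrix concerned.

As in the original, the characterisation concerns per-class summaries. It does not describe invariance under replication of whole multilabel rows, which alters the score distributions of the other classes. We have not revisited the results of Prati and Johari on properness, and the proofs given here have not been machine-checked.

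% ============================================================
\begin{thebibliography}{99}

\bibitem[Br\"ocker(2009)]{brocker2009}
J.~Br\"ocker. Reliability, sufficiency, and the decomposition of proper scores. \emph{Quarterly Journal of the Royal Meteorological Society}, 135:1512--1519, 2009.

\bibitem[Byrne(2015)]{byrne2015}
S.~Byrne. Empirical AUC for evaluating probabilistic forecasts. arXiv:1508.05503, 2015.

\bibitem[Flach(2003)]{flach2003}
P.~A. Flach. The geometry of ROC space: understanding machine learning metrics through ROC isometrics. In \emph{International Conference on Machine Learning}, 2003.

\bibitem[J\"arvelin and Kek\"al\"ainen(2002)]{jarvelin2002}
K.~J\"arvelin and J.~Kek\"al\"ainen. Cumulated gain-based evaluation of IR techniques. \emph{ACM Transactions on Information Systems}, 20(4):422--446, 2002.

\bibitem[Lehmann and Romano(2005)]{lehmann2005}
E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.

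\bibitem[Mann and Whitney(1947)]{mann1947}
H.~B. Mann and D.~R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. \emph{Annals of Mathematical Statistics}, 18(1):50--60, 1947.

\bibitem[Murphy(1973)]{murphy1973}
A.~H. Murphy. A new vector partition of the probability score. \emph{Journal of Applied Meteorology}, 12(4):595--600, 1973.

\bibitem[Opitz(2024)]{opitz2024}
J.~Opitz. A closer look at classification evaluation metrics and a critical reflection of common evaluation practice. \emph{Transactions of the Association for Computational Linguistics}, 12, 2024. arXiv:2404.16958.

\bibitem[Prati and Johari(2026)]{pj2026}
R.~C. Prati and F.~Johari. Discrimination, calibration, and ranking: a unified matrix framework. arXiv:2611.02215, 2026.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
P.~Ravikumar, A.~Tewari, and E.~Yang. On NDCG consistency of listwise ranking methods. In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 15:618--626, 2011.

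\bibitem[Siblini et~al.(2020)]{siblini2020}
W.~Siblini, J.~Fr\'ery, L.~He-Guelton, F.~Obl\'e, and Y.-Q. Wang. Master your metrics with calibration. In \emph{International Symposium on Intelligent Data Analysis}, 2020.

\bibitem[Siegert(2017)]{siegert2017}
S.~Siegert. Simplifying and generalising Murphy's Brier score decomposition. \emph{Quarterly Journal of the Royal Meteorological Society}, 143(703):1178--1183, 2017.

\bibitem[Wallace and Dahabreh(2012)]{wallace2012}
B.~C. Wallace and I.~J. Dahabreh. Class probability estimates are unreliable for imbalanced data (and how to fix them). In \emph{IEEE International Conference on Data Mining}, 2012.

\bibitem[Wu and Zhou(2017)]{wu2017}
X.-Z. Wu and Z.-H. Zhou. A unified view of multi-label performance measures. In \emph{International Conference on Machine Learning}, 2017. arXiv:1609.00288.

\end{thebibliography}

\end{document}
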